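# Nearly optimal stopping times for value determination by path schemes

Claude

*Autonomous unpublished manuscript*

## § 0. Introduction

This paper determines how much the stopping time principle of Wessels and van Nunen [1] can save in value determination. The answer is a worst case bound, sharp up to logarithmic factors, in a subtraction-free model of computation.

We consider a discounted Markov decision process on a set S of N states and keep one memoryless decision rule fixed. What remains is a stochastic matrix $P=(p_{ij})$ with m positive entries, a reward vector r and a discount factor β, $0<\beta<1$. In [1] every stopping time τ generates an operator $L_\tau$ with fixed point $(I-\beta P)^{-1}r$ and contraction radius $\rho_\tau=\max_i\mathbb E_i\beta^\tau$ (see also [2]). Stopping later lowers the radius, but may make the operator more expensive.

The question is how cheaply an operator with $\rho_\tau\le\frac12$ can be evaluated.

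We evaluate operators by *path schemes*. These form linear combinations of rewards, terminal values and earlier results. Their coefficients are power series in the $\beta p_{ij}$ with nonnegative terms, and the outcome must be correct as an identity of series. This is the setting of path algebra ([3], [4]). As in the solution phase of a sparse factorization, the coefficients do not depend on r and their preparation is not counted.

The familiar path schemes are of two kinds:

- successive approximations, including the Gauss-Seidel variants ([1], [5]), which cost $O(m/(1-\beta))$;
- elimination, which corresponds to $\tau\equiv\infty$ and costs $O(N^2)$. Quadratic fill can be unavoidable even for $m=O(N)$ [6].

We know of no earlier bound in this model that improves on the smaller of these two orders for all chains. We prove the following.

**A.** For every P and β there is a stopping time with $\rho_\tau\le\frac12$ that has a path scheme of size $O((mN)^{2/3}\log^4N)$.

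**B.** Let N and d be powers of two, $2\le d\le N$, $m=Nd$ and $\beta\ge\frac34$. There are chains on which every path scheme for every stopping time with $\rho_\tau\le\frac12$, pure or mixed, has size
$$\Omega\Big(\min\Big\{\frac m{1-\beta},\,(mN)^{2/3}\Big\}\Big/\log^3N\Big).$$

**C.** On the same chains, a succession of nonzero transition memoryless stopping times, the class on which the procedures of [1] are based, reaches radius $\frac12$ only with path schemes of total size
$$\Omega\Big(\min\Big\{\frac m{1-\beta},\,N\sqrt m\Big\}\Big/\log^2N\Big).$$

For $m=O(N)$, ignoring logarithms, the worst case picture is as follows. Up to horizon $1/(1-\beta)=N^{1/3}$ no stopping time improves on the standard method. For all longer horizons the least cost is $N^{4/3}$. Attaining it takes memory: from horizon $N^{1/2}$ on, transition memoryless stopping times cost at least $N^{3/2}$.

The lower bounds do not apply outside the model. With subtraction, approximate value determination takes almost linear time [7]. The accelerated value iteration of [8], which guesses and compares values, is not covered either.

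Several ingredients come from graph algorithms. Joining all pairs in a random set of hubs is the device of Ullman and Yannakakis [9]; for its optimality in the case of exact hopsets see [10]. It does not suffice here, since a chain may spend a very long time in a few states between two hubs. We remove these delays with a random order of the states. Lemma 2.1 is an analogue of Cohen's estimate for least-element lists [11], and the use of a random order to catch loops was suggested by Nivasch [12]. The lower bounds combine the absence of cancellation, as exploited in [13], with a subsequence argument related to Eppstein's for relaxation schedules [14].

In § 1 we define path schemes. In § 2 we construct the stopping time of A. In § 3 we prove B and C. Some extensions and limitations are collected in § 4.

## § 1. Stopping times and path schemes

Let $E:=\{(i,j)\mid p_{ij}>0\}$, so $|E|=m\ge N$. A *path* of length $t\ge0$ is a sequence $\alpha=(x_0,\dots,x_t)$ whose consecutive pairs lie in E.

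**Definition 1.1.** A (mixed) *stopping time* τ is given by numbers $a(\alpha)\in[0,1]$ that do not increase when α is extended. Here $a(\alpha)$ is the probability of $\tau>t$, given the path α of length t.

a) τ is *pure* if a takes only the values 0 and 1.

b) τ is *nonzero* if $a=1$ on the paths of length 0.

c) A nonzero τ is *transition memoryless* if $a(\alpha)=\prod_{u=1}^t g(x_{u-1},x_u)$ for some $g:E\to[0,1]$.

**Notations.** With each $(i,j)\in E$ we associate an indeterminate $q_{ij}$. These commute, and $q^\alpha$ is their product along α. Deleting the last state of α gives $\alpha^-$, and $a:=1$ on the empty sequence. Summing over the paths from i to j, we put
$$R_\tau(i,j):=\sum_\alpha a(\alpha)\,q^\alpha,\qquad M_\tau(i,j):=\sum_\alpha\big(a(\alpha^-)-a(\alpha)\big)\,q^\alpha .$$
For $q_{ij}=\beta p_{ij}$ the operator of [1] is $L_\tau v=R_\tau r+M_\tau v$, and $\rho_\tau$ is the largest row sum of $M_\tau$.

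**Definition 1.2.** A *path scheme* is a finite acyclic directed graph with input nodes $r(j)$ and $v(j)$, $j\in S$. Every other node is a linear combination of the nodes to which its arcs point. The coefficient on each arc is a formal power series in the $q_{ij}$ with nonnegative real coefficients.

It is a scheme *for* τ if, for each i, a designated output node equals $(R_\tau r+M_\tau v)(i)$ identically in q, r and v. Its *size* is its number of arcs.

Both τ and the scheme may be chosen with full knowledge of P and β. Admissible coefficients include everything obtained from the $q_{ij}$ and nonnegative constants by addition, multiplication and geometric series $1/(1-x)$.

If one stopping time is started at the moment another expires, the result is again a stopping time. The operators compose and the sizes add. So a lower bound for all τ with $\rho_\tau\le\frac12$ also bounds the total work of an iteration that reaches this radius, even if the stopping time changes at every step.

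**Examples.**

1.1. The stopping time $\tau\equiv n$ has a scheme of size $n(m+N)$. For $n=\lceil1/(1-\beta)\rceil$ this gives $\rho_\tau\le\frac12$ with size at most $4m/(1-\beta)$.

1.2. The go ahead sets $A_H$ (Gauss-Seidel) and $A_R$ (Jacobi) of [1] have schemes of size $O(m)$.

1.3. The stopping time $\tau\equiv\infty$ has radius 0 and a scheme of size at most $N^2$.

## § 2. A stopping time whose cost does not depend on the discount factor

In this section we work with the *killed chain*, which moves from i to j with probability $\beta p_{ij}$ and dies with probability $1-\beta$. Then $\mathbb E_i\beta^\tau$ is the probability that it is still alive at time τ. We assume $N\ge100$, since Example 1.3 covers smaller N, and put
$$\gamma:=\frac1{100\ln^2N}.$$

**Definition 2.1.** Let $z_1,\dots,z_N$ be an order of S, and let $Z_k:=\{z_1,\dots,z_k\}$.

a) The *cell* $C(z_k)$ consists of the states y from which, with probability at least γ, the chain visits $Z_k$ and its first visit is to $z_k$. Time 0 counts as a visit. Hence $z_k\in C(z_k)$ and $C(z_k)\cap Z_{k-1}=\emptyset$.

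b) A *jump* from x follows the chain until it first stands outside $C(x)$, or dies.

c) The *volume* of the order is $V:=\sum_x\sum_{y\in C(x)}(1+\deg y)$, where $\deg y$ is the number of transitions out of y.

An order divides every trajectory into consecutive jumps, each beginning where the previous one ended. We show that for a random order the volume is small and the jumps are few.

**Lemma 2.1.** For a uniformly random order, $\mathbb EV\le2m(1+\ln N)/\gamma$.

**Proof.** Fix y. Given the set $Z_k$, the state $z_k$ is uniform on it. So the probability in Definition 2.1 a) has mean at most $1/k$. By Markov's inequality, $y\in C(z_k)$ has probability at most $1/(\gamma k)$. Now sum over k and y. ∎

**Definition 2.2.** For $Z\subset S$, the *Z-segment* from y is the part σ of the trajectory from y that precedes the first visit to Z. It is the whole trajectory if Z is never visited. We write $|\sigma|$ for the number of *distinct* states in σ.

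Put $n_0:=N$ and $n_k:=8N\ln N/k$ for $1\le k<N$. A set Z with k elements is *dense* if $\mathbb P_y(|\sigma|>n_k)\le N^{-3}$ for all y.

**Lemma 2.2.** For a uniformly random order, $Z_0,\dots,Z_{N-1}$ are all dense with probability at least $1-N^{-3}$.

**Proof.** The empty set is dense. Fix $k\ge1$ and a trajectory. If its $Z_k$-segment has $|\sigma|>n_k$, then its first $\lfloor n_k\rfloor+1$ distinct states avoid $Z_k$. Over the order this has probability at most $(1-k/N)^{n_k}\le N^{-8}$. By Markov's inequality, a given pair $(y,k)$ violates the condition with probability at most $N^{-5}$. There are at most $N^2$ pairs. ∎

The next lemma is the main step. It compares the number of jumps with the number of distinct states visited, however often these are revisited.

**Lemma 2.3.** Fix $0\le h<N$ and $z_1,\dots,z_h$, and order the other states uniformly at random. Let χ be the indicator that $Z_h,\dots,Z_{N-1}$ are all dense. For a given order, let $J_h(y)$ be the expected number of jumps that the chain from y begins before its first visit to $Z_h$. Then
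$$\mathbb E\big[\chi\,J_h(y)\big]\le2\,\mathbb E_y|\sigma_h|,$$
where $\sigma_h$ is the $Z_h$-segment from y.

**Proof.** For $h\le k\le N$ we divide $\sigma_h$ as follows, and call the result stage k. Read $\sigma_h$ from left to right. Whenever a state $x\in Z_k$ is met outside a jump, begin a jump. It covers all positions up to, but not including, the first one outside $C(x)$.

The uncovered positions form *gaps*, possibly empty: one at the start and one after each completed jump. Every gap is a $Z_k$-segment that starts at a stopping time. Define
$$\Phi_k:=\text{number of jumps}+\sum_{\text{gaps }\sigma}|\sigma| .$$
Then $\Phi_h=|\sigma_h|$, and the expectation of $\Phi_N$ for a given order is $J_h(y)$. All expectations are finite because the expected lifetime is finite.

Fix $z_1,\dots,z_k$ with $k<N$ and $Z_k$ dense, and consider a candidate $x\notin Z_k$ for $z_{k+1}$. Its cell avoids $Z_k$. So in passing to stage $k+1$ the old jumps are unchanged, and each gap σ is subdivided separately.

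If x does not occur in σ, the contribution of σ remains $|\sigma|$. Otherwise let $f(x)$ be the number of distinct states of σ before the first occurrence of x, and $l(x)$ the number after the last occurrence. The new contribution consists of:

- $f(x)$ for the first new gap;
- 1 for the first jump from x;
- at most $l(x)$ for the gap after the last jump from x;
- a remainder $D_x$ for the intermediate gaps and the further jumps.

Put $D_x:=0$ if x does not occur. As x runs through the distinct states of σ, each of f and l takes the values $0,\dots,|\sigma|-1$ exactly once. Therefore
$$\sum_{x\in\sigma}\big(f(x)+1+l(x)\big)=|\sigma|^2 .$$
Summed over all $N-k$ candidates, the new contribution of σ is thus at most
$$(N-k)\,|\sigma|+\sum_xD_x. \tag{1}$$

To estimate $D_x$, suppose a jump from x ends in $u\notin C(x)$, and let $\sigma'$ be the $Z_k$-segment from there. By the definition of the cell, $\sigma'$ contains x with probability less than γ. Only in that case does $D_x$ receive another intermediate gap and another jump. Together these add at most $|\sigma'|$. Since $Z_k$ is dense and $|\sigma'|\le N$, the expected addition is at most $\gamma n_k+N^{-2}$.

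The same return probability shows that the expected number of jumps from x within σ is at most $\mathbb P(x\in\sigma)/(1-\gamma)\le2\,\mathbb P(x\in\sigma)$. So for every initial state of σ,
$$\sum_x\mathbb ED_x\le2(\gamma n_k+N^{-2})\,\mathbb E|\sigma| . \tag{2}$$

We average over x and add over the gaps, using the strong Markov property. From (1) and (2) we obtain, whenever $Z_k$ is dense,
$$\mathbb E[\Phi_{k+1}\mid z_1,\dots,z_k]\le(1+\eta_k)\,\mathbb E[\Phi_k\mid z_1,\dots,z_k],\qquad\eta_k:=\frac{2(\gamma n_k+N^{-2})}{N-k}.$$
Let $\chi_k$ indicate that $Z_h,\dots,Z_{k-1}$ are dense, so that $\chi_h=1$ and $\chi_N=\chi$. Since $\chi_{k+1}\le\chi_k$ and $\chi_{k+1}$ is determined by $z_1,\dots,z_k$,
$$\mathbb E[\chi_{k+1}\Phi_{k+1}]\le(1+\eta_k)\,\mathbb E[\chi_k\Phi_k].$$
Finally,
$$\sum_{k=0}^{N-1}\frac{n_k}{N-k}=1+8\ln N\sum_{k=1}^{N-1}\Big(\frac1k+\frac1{N-k}\Big)\le20\ln^2N .$$
Hence $\sum_k\eta_k\le0.4+2/N$ and $\prod_k(1+\eta_k)\le2$. ∎

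A few orders serve all initial states together.

**Lemma 2.4.** Let $1\le h<N$ and $\ell:=\lceil\log_2(10N)\rceil$. There are ℓ orders with the same first h entries such that:

a) their total volume is $O(m\ln^4N)$;

b) the first order has $J_0(y)\le20N^2$ for all y;

c) for every y, at least one of the orders has $J_h(y)\le8n_h$.

**Proof.** Choose $z_1,\dots,z_h$ uniformly at random, and complete this sequence ℓ times independently. Each completed order is uniformly distributed. By Lemma 2.2 all sets $Z_k$, $k<N$, of all the orders are dense, except with probability $\ell/N^3<0.01$.

By Lemma 2.1 the total volume is at most $20\ell m(1+\ln N)/\gamma$, except with probability 0.1.

Apply Lemma 2.3 with $h=0$ to the first order. It gives $\mathbb E[\chi\sum_yJ_0(y)]\le2N^2$. So $\chi\sum_yJ_0(y)\le20N^2$, except with probability 0.1.

Now condition on $z_1,\dots,z_h$ with $Z_h$ dense. Then $\mathbb E_y|\sigma_h|\le n_h+1\le2n_h$. For fixed y, Lemma 2.3 shows that each order has $\chi J_h(y)\le8n_h$ with probability at least $\frac12$, independently of the others. The probability that some y has no such order is at most $N2^{-\ell}\le0.1$.

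With probability above $\frac12$ none of these exceptions occurs. Then all indicators χ equal 1, and a), b), c) hold. ∎

**Theorem 2.1.** For every P and β there is a pure nonzero stopping time τ with $\rho_\tau\le\frac12$ that has a path scheme of size $O((mN)^{2/3}\ln^4N)$. The implied constant is absolute.

**Proof.** Put $h:=\lceil(mN)^{1/3}\ln^2N\rceil$. If $h\ge N$, use Example 1.3. Otherwise take the orders of Lemma 2.4 and call the states of $Z:=Z_h$ *hubs*. A hub has the same cell in all the orders, and the cells of the other states contain no hub. For each y fix an order $c(y)$ as in c). Let
$$\theta:=\lceil16n_h\rceil,\qquad\ell':=\lceil\log_2(42N^2)\rceil .$$

*The stopping time.* A *round* from $y\notin Z$ performs jumps according to the order $c(y)$, until a hub is reached or θ jumps are completed. A *search* performs rounds until a hub is reached or $\ell'$ rounds are completed. It *fails* if it completes these rounds without reaching a hub. A search that starts in a hub succeeds at once.

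Begin with a search. After each successful search make one jump from the hub reached, and then begin a new search. Let τ be the first time at which a search fails, with $\tau=\infty$ if none does. Once the cells are fixed, this is a pure nonzero stopping time defined on paths.

*The contraction radius.* By c) and Markov's inequality, a round ends alive and outside Z with probability at most $\frac12$. So, from any state, the killed chain completes a failing search with probability at most $2^{-\ell'}$.

No jump from a state outside Z passes over a hub. Hence the first hub jump begins at the first visit to Z. Each later one begins at the first visit to Z at or after the end of the previous hub jump. The same description holds when the whole trajectory is divided according to the first order. By b), the expected number of searches begun is therefore at most $1+20N^2$, and
$$\rho_\tau\le21N^2\,2^{-\ell'}\le\tfrac12 .$$

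*The scheme.* For an order c, let $O_c(x,y)$ be the sum of $q^\alpha$ over the paths from x to y inside $C(x)$. Let $T_c(x,y)$ be the sum over the paths from x to y that leave $C(x)$ for the first time in their last step. One jump is represented by
$$B_cu:=O_cr+T_cu,$$
which needs at most as many arcs as the volume of c.

Let $\tilde B_cu$ agree with $B_cu$ outside Z and with u on Z. A round is represented by
$$(Ku)(y):=\big(\tilde B_{c(y)}^{\,\theta}u\big)(y).$$
We evaluate $\tilde B_c^{\,\theta}u$ once for each of the ℓ orders. By a) this takes $O(\theta m\ln^4N)$ arcs.

Let $w\in\mathbb R^Z$ denote the returns from the beginning of a hub jump. A search is represented by applying $K^{\ell'}$ to the vector that equals w on Z and v elsewhere. The result is linear in $(r,v,w)$. Write it as $F+Aw$, where F is the result for $w=0$. Every path is divided into searches and hub jumps in just one way, so as formal series
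$$R_\tau r+M_\tau v=F+Aw,\qquad w=(B_1F)|_Z+Hw .$$
Here H is the $h\times h$ matrix formed by the hub rows of $T_1A$. Its entries have no constant term, so
$$w=\Big(\sum_{n\ge0}H^n\Big)(B_1F)|_Z ,$$
and the entries of $\sum H^n$ are admissible coefficients.

The scheme computes F by one search, applies $B_1$, obtains w with $h^2$ arcs, and computes $F+Aw$ by a second search. Its size is
$$O(\ell'\theta m\ln^4N+h^2)=O\Big(\frac{mN\ln^6N}h+h^2\Big)=O\big((mN)^{2/3}\ln^4N\big).\qquad∎$$

**Remark.** The cells, the numbers $J_h(y)$ and the numerical values of the coefficients can be found from polynomially many matrix products and linear systems of order at most N. So the construction takes an expected polynomial number of arithmetic operations. We do not claim that this preparation is as cheap as the scheme.

## § 3. Lower bounds

From any scheme we may delete the arcs with coefficient zero, and then the nodes that lie on no *route*, that is, on no directed path from an output to an input. We first show that each remaining node is tied to a state.

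**Lemma 3.1.** The nodes of a path scheme for τ can be labelled by states so that the following holds. Let α be a path from i to j such that $q^\alpha$ occurs in $R_\tau(i,j)$ or $M_\tau(i,j)$. Then there is a route that generates $q^\alpha$, whose first label is i, whose last label is j, and all of whose labels occur in α.

**Proof.** Let $e_i$ be the i-th unit vector. Put $\partial q_{ij}:=e_j-e_i$, and extend ∂ to monomials by $\partial(\mu\nu)=\partial\mu+\partial\nu$.

Take a route from output i to an input $r(j)$ or $v(j)$, and choose one monomial from each coefficient on it. Nothing cancels, so their product is the monomial of some path from i to j. Its image under ∂ is therefore $e_j-e_i$.

For a node g, fix a directed path from g to an input, belonging to state j say, and a product ν of monomials along it. Put $b_g:=e_j-\partial\nu$. For every product μ along a directed path from any output i to g, the previous paragraph gives
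$$b_g=e_i+\partial\mu. \tag{3}$$
The components of $b_g$ add up to 1. Label g by a state at which $b_g$ is not zero. Output i has $b_g=e_i$, and the inputs of state j have $b_g=e_j$.

The monomial $q^\alpha$ arises along some route from output i to an input of state j. At each node of that route, (3) holds with a divisor μ of $q^\alpha$. So $b_g$ vanishes outside the states of α. ∎

The *label of an arc* is the ordered pair of the labels of its ends.

We consider chains for which, with a real $\Delta\ge1$ and an integer $\kappa\ge1$,
$$p_{ij}\le\frac1\Delta,\qquad(P^\kappa)_{ij}\le\frac2N\qquad\text{for all }i,j. \tag{4}$$
The first bound then holds for all positive powers of P. The second holds for all powers from κ on, and for every stationary distribution. Also $\Delta\le N$.

**Lemma 3.2.** Assume (4), and let τ have a path scheme of size s. For $n\ge1$ put $t:=3\kappa(n-1)+1$, and let $\alpha=(x_0,\dots,x_t)$ be a stationary path of P. Say that α has a *shortcut* if $(x_u,x_{u'})$ is the label of an arc for some $u,u'$ with $|u-u'|>\kappa$. Then
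$$\mathbb P\big(a(\alpha)>0\text{ and }\alpha\text{ has no shortcut}\big)\le\Big(\frac{2e\kappa^2s}{nN\Delta}\Big)^n .$$

**Proof.** Suppose the event occurs, and take the route of Lemma 3.1. It has at least one arc, since $t\ge1$. Assign to each of its nodes a time at which its label occurs in α, with 0 for the first node and t for the last. As there is no shortcut, the time changes by at most κ along each arc.

For $k=1,\dots,n$ put $t_k:=3\kappa(k-1)$, and consider the first arc of the route that ends at a time beyond $t_k$. These n arcs are distinct and appear on the route in the order of k. The k-th has label $(x_u,x_{u'})$ for some times with
$$u\le t_k<u'\le u+\kappa. \tag{5}$$

The scheme is acyclic, so a set of arcs can appear on routes in only one order. Thus there are at most $\binom sn\le(es/n)^n$ possible sequences of arcs. Fix one.

The requirements on its first $k-1$ arcs concern only times up to $t_k-2\kappa$. There are at most $\kappa^2$ pairs $(u,u')$ satisfying (5), and each has $u>t_k-\kappa$. Given the path up to time $t_k-2\kappa$, each pair matches the label of the k-th arc with probability at most $2/(N\Delta)$, by (4). For $k=1$ the same bound follows from stationarity. So the fixed sequence meets all requirements with probability at most $(2\kappa^2/(N\Delta))^n$. ∎

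**Theorem 3.1.** Assume (4) and $\beta\ge\frac34$. Every path scheme for a pure or mixed stopping time with $\rho_\tau\le\frac12$ has size
$$s\ge\frac{N\Delta}{384\kappa^2}\,\min\Big\{\frac1{24\kappa(1-\beta)},\ \Big(\frac N\Delta\Big)^{1/3}\Big\}.$$

**Proof.** Call the minimum y. Put $n:=\lceil y\rceil$, and take t and α as in Lemma 3.2. Either $t=1$, or $y>1$ and $t\le4\kappa y$. In both cases
$$\beta^t\ge\tfrac34,\qquad t\le4\kappa(N/\Delta)^{1/3}.$$
From $\beta^t\,\mathbb P(\tau\le t)\le\rho_\tau\le\frac12$ we get $\mathbb P(a(\alpha)>0)\ge\mathbb P(\tau>t)\ge\frac13$. So at least one of the following two cases occurs.

In the first case α has a shortcut with probability at least $\frac16$. There are at most $t^2$ ordered pairs of times more than κ apart. By (4) each matches a given label with probability at most $4/N^2$. Hence
$$s\ge\frac{N^2}{24t^2}\ge\frac{N\Delta}{384\kappa^2}\Big(\frac N\Delta\Big)^{1/3}.$$

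In the second case the event of Lemma 3.2 has probability at least $\frac16$. Then $2e\kappa^2s/(nN\Delta)\ge\frac16$, so $s\ge yN\Delta/(12e\kappa^2)$. ∎

**Definition 3.1.** Let N and d be powers of two with $2\le d\le N$, and put $\kappa:=\lceil\log N/\log d\rceil$. Let $S=\{0,\dots,N-1\}$, with the $m=Nd$ transitions
$$i\to di+c\pmod N,\qquad0\le c<d .$$
A *shift chain* is any stochastic matrix on these transitions with $|d\,p_{ij}-1|\le1/(4\kappa)$ for all $(i,j)\in E$.

In the uniform shift chain, where $p_{ij}=1/d$, the state after κ steps is uniformly distributed. Every shift chain therefore satisfies (4) with $\Delta=d/2$. Since $\kappa\le\log_2N$, Theorem 3.1, Theorem 2.1 and Example 1.1 give the following.

**Corollary 3.1.** For a shift chain and $\beta\ge\frac34$, put $W:=\min\{m/(1-\beta),(mN)^{2/3}\}$. The least size of a path scheme for a stopping time with $\rho_\tau\le\frac12$ is $\Omega(W/\log^3N)$ and $O(W\log^4N)$. The upper estimate holds for every chain with N states and m transitions.

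The stopping time of § 2 stops on the rare paths that avoid the hubs for too long. A transition memoryless stopping time cannot recognize such paths, and this raises its cost.

We use the Lovász local lemma [15, Lemma 5.1.1] in the following form, obtained by giving each event A the weight $2\,\mathbb P(A)$. Let finitely many events be determined by independent random bits. Suppose that, for each event, the probabilities of the events sharing a bit with it, itself included, add up to at most $\frac14$. Then none of the events occurs with probability at least
$$\prod_A\big(1-2\,\mathbb P(A)\big)\ge\exp\Big(-4\sum_A\mathbb P(A)\Big).$$

**Lemma 3.3.** Let τ be a nonzero transition memoryless stopping time on a shift chain, and let $E_0$ be the set of transitions with $g(i,j)=0$. If $|E_0|\le m/(64\kappa)$, then every path scheme for τ has size
$$s\ge\frac{N\sqrt m}{384\kappa^2}.$$

**Proof.** Whether a graph is a path scheme for τ depends only on E. So we may work with the uniform shift chain, which satisfies (4) with $\Delta=d$.

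Put $n:=\lceil\sqrt{N/d}\,\rceil$ and take t and α as in Lemma 3.2. Then $t\le3\kappa n\le6\kappa\sqrt{N/d}$. If $s>N^2/(64\kappa t)$ the assertion follows, so assume the contrary.

The path α can be generated by sliding a window of $\log_2N$ bits along a sequence of independent fair bits, $\log_2d$ places at a time. Windows at times at least κ apart are disjoint. Consider two kinds of bad events:

- for $|u-u'|>\kappa$, the pair $(x_u,x_{u'})$ is the label of an arc, which has probability at most $s/N^2\le1/(64\kappa t)$;
- for $u<t$, the transition $(x_u,x_{u+1})$ lies in $E_0$, which has probability at most $1/(64\kappa)$.

Each bad event involves two times. It shares bits only with events that involve one of fewer than $4\kappa$ times. Each time is involved in at most $2t$ events of the first kind and two of the second. So the sum in the local lemma is at most
$$4\kappa\Big(\frac{2t}{64\kappa t}+\frac2{64\kappa}\Big)=\frac14 .$$
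The probabilities of all bad events add up to at most $t/(32\kappa)\le n/4$. Hence none occurs with probability at least $e^{-n}$.

If none occurs, then $a(\alpha)>0$ and α has no shortcut. Lemma 3.2 now gives $2e\kappa^2s/(nm)\ge1/e$. Since $nm\ge N\sqrt m$, the assertion follows. ∎

**Theorem 3.2.** On a shift chain, let $\tau_1,\dots,\tau_\lambda$ be nonzero transition memoryless stopping times, pure or mixed. Suppose that $L_{\tau_1}\cdots L_{\tau_\lambda}$ has contraction radius at most $\frac12$. Then any path schemes for $\tau_1,\dots,\tau_\lambda$ have total size at least
$$\frac1{1024\kappa^2}\min\Big\{\frac m{1-\beta},\ N\sqrt m\Big\}.$$

**Proof.** By Lemma 3.3 we may assume that each of the stopping times has $|E_0|>m/(64\kappa)$.

From any initial state, the $(\kappa+1)$-th transition equals a given element of E with probability at least
$$\frac1m\Big(1-\frac1{4\kappa}\Big)^{\kappa+1}\ge\frac1{2m}.$$
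So each block of $\kappa+1\le2\kappa$ steps forces a stop with probability at least $1/(128\kappa)$, and each of the stopping times has mean at most $256\kappa^2$. For their concatenation τ,
$$\tfrac12\ge\mathbb E_i\beta^\tau\ge1-(1-\beta)\,\mathbb E_i\tau\ge1-256\kappa^2\lambda(1-\beta).$$
Thus $\lambda\ge1/(512\kappa^2(1-\beta))$.

For any nonzero stopping time and any $(i,j)\in E$, the monomial $q_{ij}$ occurs in $R(i,j)$ or $M(i,j)$. If $i\ne j$, Lemma 3.1 yields an arc with label $(i,j)$. Each of the λ schemes therefore has at least $m-N\ge m/2$ arcs. ∎

## § 4. Extensions and remarks

Applying the operator of Theorem 2.1 $\lceil\log_2(1/\varepsilon)\rceil$ times reduces the error by a factor ε. The proof uses discounting only through the finite expected lifetime of the killed chain. So the theorem holds with βP replaced by any substochastic matrix of spectral radius below one that has at most m positive entries, $m\ge N$. This includes value determination for discounted semi-Markov processes.

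If every state has a single action, the operators $U_\tau$ and $U_\tau^{(\lambda)}$ of [1] reduce to $L_\tau$ and its powers. The lower bounds therefore apply to both classes of procedures in [1], when these are evaluated by path schemes. Exact value determination is the case $\tau\equiv\infty$ of Lemma 3.3. The upper bound concerns a fixed decision rule only, and we make no such claim for the maximization step.

The restriction to path schemes matters. On a shift chain all entries of $P^\kappa$ are at least $3/(4N)$. The span of the increments of the standard method then shrinks by a factor of at least 4 every κ steps. The bounds of MacQueen [16] and of [1, § 3], which subtract consecutive iterates, close at the same rate. For long horizons polynomial in N, extrapolation thus achieves a saving on sparse shift chains that no stopping time evaluated by a path scheme can match.

Two questions remain open. For long horizons, the worst case cost of transition memoryless stopping times lies between $N\sqrt m$, up to logarithmic factors, and $N^2$. We also do not know the worst case cost of schemes with nonnegative numerical coefficients that need only be correct for one given matrix βP. Theorem 2.1 covers such schemes, but the lower bounds do not.
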